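# The Exact Stability Threshold for Harm-Mitigating Recommendations under User Preference Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chee et al. (KDD 2024) evaluate a recommendation policy at the stationary profile of a user who is attracted to the content they consume. They show that the map defining this profile is a contraction when item norms are $O(1/\sqrt{nd})$, for $n$ items in dimension $d$. We determine the worst-case Lipschitz constant of this map exactly, for all attraction rates and norm bounds. It depends on neither $n$ nor $d$. When it is at most one, the user dynamics converge to a unique profile under every policy. When it exceeds one, uniqueness can fail already for $d=1$. Everywhere below the threshold, we compute a policy within $\varepsilon$ of the global optimum in time $n^{O(1/\varepsilon)}$, up to polynomial factors. This exponent is almost optimal under the Exponential Time Hypothesis.

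## 1 Introduction

A recommender that never displays harmful content may still move a user's interests towards it. Chee et al. [1] capture this effect by coupling multinomial logit (MNL) choices with attraction dynamics, and trade off clicks against harm at the user's stationary profile. Their framework rests on a contraction theorem [1, Thm. 2], which makes that profile unique and computable. For items of norm at most $\delta$ and an inherent user profile of norm $\rho$, its hypothesis is

$$L_0\equiv \frac{5nd\,\alpha_{\mathtt H}}{\alpha_{\mathtt{NH}}+\beta}\,\delta(3\delta+\rho)<1, \tag{1}$$

where $\alpha_{\mathtt H},\alpha_{\mathtt{NH}},\beta$ are the rates of attraction to harmful items, to non-harmful items, and to the inherent profile.

Condition (1) forces items to become indistinguishable as the catalog grows. Chee et al. also leave two questions open: when the user dynamics themselves converge, and whether their non-convex objective can be optimized with guarantees. We contribute the following.

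- We find the optimal replacement $L^*$ for $L_0$, for all values of the parameters (Thm. 1). It is an explicit maximum over four probabilities, and equals $\alpha\delta^2/(\alpha+\beta)$ when $\alpha_{\mathtt H}=\alpha_{\mathtt{NH}}=\alpha$.
- We show that $L^*\le1$ is necessary and sufficient for all instances to have a unique, globally attracting stationary profile.
- For $L^*<1$, we give an approximation scheme for the optimal bounded-cardinality policy, in any dimension and for any recommendation size (Thm. 2). We also prove an almost matching conditional lower bound (Thm. 3).

The main difficulty is that the user chooses in two stages, and that harmful and non-harmful items attract at different rates. The Jacobian of the profile map is therefore not symmetric, and it is not clear that the worst instances are one-dimensional. We prove that they are, through the optimality conditions of a relaxed extremal problem.

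Section 2 reviews earlier work and Section 3 recalls the model. Section 4 establishes the threshold, Section 5 treats policy optimization, and Section 6 concludes. Longer proofs are in the appendices.

## 2 Related Work

**Preference Dynamics.** Lu et al. [2] optimize steady-state recommendations under attraction, in a model whose stationary profile has a closed form. Dean and Morgenstern [3] study biased assimilation. Lankireddy et al. [4] show that a softmax recommender can pass from one equilibrium to several as it exploits more. The model we study, including its fixed-point equation, is due to Chee et al. [1]. We know of no earlier improvement of (1).

**Logit Fixed Points.** The transition of $x=\tanh(bx)$ at $b=1$ is classical; see Brock and Durlauf [5] for its role in discrete choice. Nair [6] gives the tight Lipschitz constant of softmax. Closest to us, Wang [7] uses the covariance form of the softmax Jacobian to obtain a sharp dimension-free threshold for systems $x=\mathrm{softmax}(Wx+b)$. We also begin with a covariance identity. Our map, however, is a ratio of mixtures of two-stage choice probabilities, and is not covered by [7]. Section 4.2 shows that the single-softmax constant is in fact false for it.

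**Approximation Schemes.** Our algorithm combines four known techniques. These are enumeration of sparse averages, due to Maurey [8] and used algorithmically by Barman [9]; adjoint error correction [10]; the Frank–Wolfe method with an approximate oracle [11]; and dynamic programming over rounded MNL weights [12]. Our lower bound reduces from a theorem of Guruswami et al. [13].

## 3 Modeling Recommendations and User Dynamics

### 3.1 Policies and Selections

The catalog $\Omega\subset\mathbb R^d$ has $n$ items, of which those in $H$ are harmful. In each round a candidate set $C\subseteq\Omega\setminus H$ is drawn from a fixed distribution, and a policy $\pi$ draws a recommendation $E\subseteq C$. In the *bounded cardinality* setting, any distribution over sets of size at most $k$ may be used for each $C$. Section 4 applies to every distribution of $E$, so it also covers the *independent sampling* setting of [1].

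A user with profile $u$ has scores $s_v=e^{v^\top u}$, and we write $s_E=\sum_{v\in E}s_v$. For a constant $c>0$, let

$$b_{v|E}=\frac{s_v}{s_E+c},\qquad o_E=\frac{c}{s_E+c},\qquad q_v=\frac{s_v}{s_\Omega}.$$

The user clicks on $v\in E$ with probability $b_{v|E}$ (event $\mathtt{CLK}$). With probability $o_E$ the user instead selects organically (event $\mathtt{ORG}$), drawing $v\in\Omega$ with probability $q_v$.

### 3.2 Profile Dynamics

Let $\alpha_v=\alpha_{\mathtt H}$ for $v\in H$ and $\alpha_v=\alpha_{\mathtt{NH}}$ otherwise. All rates are non-negative. Given the inherent profile $u_0$, put

$$a_v=\alpha_v+\beta\in(0,1],\qquad \theta_v=\alpha_v/a_v,\qquad \hat v=(1-\theta_v)u_0+\theta_vv.$$

With expectations over the item selected at profile $u$, define

$$A(\pi,u)=\mathbb E[a_v],\qquad F(\pi,u)=\frac{\mathbb E[a_v\hat v]}{\mathbb E[a_v]},\qquad \Delta(\pi,u)=A\cdot(F-u).$$

The dynamics of [1] are then

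$$u(t+1)=u(t)+\Delta(\pi,u(t)), \tag{2}$$

and the stationary profiles are the fixed points of $F(\pi,\cdot)$. When there is exactly one, denoted $\bar u(\pi)$, the recommender maximizes

$$f(\pi)=p_{\mathtt{CLK}}(\pi,\bar u(\pi))-\lambda\,p_{\mathtt H}(\pi,\bar u(\pi)),$$

where $p_{\mathtt{CLK}}$ and $p_{\mathtt H}$ are the probabilities of a click and of a harmful selection.

Throughout, we fix the rates and two numbers $\delta>0$, $\rho\ge0$. An instance is *admissible* if $\|v\|\le\delta$ for all $v\in\Omega$ and $\|u_0\|\le\rho$, in the Euclidean norm. Everything else, including $n,d,c,k$, is arbitrary.

## 4 Stationary Profiles: The Exact Threshold

### 4.1 Configurations

We describe the derivatives of $F$ by scalar objects. A *configuration* consists of a number $r\in[-\rho,\rho]$ and the following finite lottery.

1. A *menu* $E$ is drawn.
2. One of the menu's own *click atoms* $v$ is drawn with probability $b_{v|E}$, or the organic branch is taken with the remaining probability $o_E$.
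3. On the organic branch, an *organic atom* $v$ is drawn with a probability $q_v$ that does not depend on $E$.

These probabilities are arbitrary. Each atom has a *position* $x_v\in[-\delta,\delta]$, a *slope* $y_v\in[-1,1]$, and a label $\mathtt H$ or $\mathtt{NH}$ that determines $a_v$ and $\theta_v$. Click atoms are labeled $\mathtt{NH}$. Set

$$\eta_E=\sum_v b_{v|E}\,y_v,\qquad \mu=\sum_v q_vy_v,$$

$$z_v=(1-\theta_v)r+\theta_vx_v,\qquad S=y_v-\eta_E-\mu\mathbf 1_{\mathtt{ORG}}.$$

Let $A=\mathbb E[a_v]$, and let a tilde denote the reweighted law $\tilde{\mathbb E}[X]=\mathbb E[a_vX]/A$. The *value* of the configuration is

$$V=\widetilde{\mathrm{Cov}}(z_v,S).$$

**Lemma 1.** *For any admissible instance, policy, profile $u$ and unit vectors $e,e'$, some configuration satisfies $e'^\top\nabla_uF(\pi,u)\,e=\delta V$.*

*Proof.* Use the selection probabilities at $u$, with $r=e'^\top u_0$, $x_v=e'^\top v$ and $y_v=e^\top v/\delta$. Then $S$ is the derivative of the log-probability of the outcome in direction $e/\delta$. Apply the quotient rule to $e'^\top F=\mathbb E[a_vz_v]/\mathbb E[a_v]$. ∎

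A configuration is *reduced* if it has at most two menus, at most two organic atoms, and at most two outcomes in each menu, where the organic branch counts as one outcome. It is *aligned* if $r=\pm\rho$ and every atom has $y_v=\pm1$ and $x_v=\delta y_v$. We define

$$L^*=\delta\cdot\max\{V:\ \text{the configuration is reduced and aligned}\}. \tag{3}$$

Apart from finitely many discrete choices, such a configuration is specified by four probabilities. Thus (3) is the maximum of finitely many explicit rational functions on $[0,1]^4$.

To estimate it, let $a_{\min}$ and $a_{\max}$ be the smaller and larger of $a_{\mathtt H},a_{\mathtt{NH}}$, and put

$$\gamma=\frac{a_{\max}}{a_{\min}},\qquad D=(\theta_{\mathtt H}+\theta_{\mathtt{NH}})\delta+|\theta_{\mathtt H}-\theta_{\mathtt{NH}}|\max(\delta,\rho).$$

**Lemma 2.** $\ \dfrac12\,\delta D\le L^*\le\dfrac{\sqrt\gamma}{1+\sqrt\gamma}\,\delta D.$

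The proof is in Appendix A. The two bounds always differ by a factor less than two, and they coincide when the rates are equal. The next lemma, proved in Appendix B, is the central step.

**Lemma 3.** *Every configuration satisfies $\delta V\le L^*$.*

### 4.2 Contraction, Uniqueness and Convergence

**Theorem 1.** *The number $L^*$ is the smallest $L$ such that*

$$\|F(\pi,u)-F(\pi,u')\|\le L\|u-u'\|$$

*for all admissible instances, all policies $\pi$ and all $u,u'$. Moreover:*

*(a) If $L^*\le1$, every policy on every admissible instance has exactly one stationary profile $\bar u$. The dynamics (2) converge to it from every starting point, and*

$$\|u(t)-\bar u\|\le\big(1-a_{\min}(1-L^*)\big)^t\,\|u(0)-\bar u\|.$$

*(b) If $L^*>1$, some policy on an admissible instance with $d=1$ has at least three stationary profiles.*

We prove this in Appendix C. Intuitively, aligned configurations describe catalogs on a line, so Lemma 3 says that extra dimensions never strengthen the feedback. Together with Lemma 2, the theorem yields the following closed forms.

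**Corollary 1.** *Uniqueness and global convergence hold whenever $\delta D\le1+\gamma^{-1/2}$, and can fail whenever $\delta D>2$. If $\alpha_{\mathtt H}=\alpha_{\mathtt{NH}}=\alpha$, they hold for all admissible instances if and only if $\alpha\delta^2\le\alpha+\beta$, regardless of $\rho$.*

**Effect of Two-Stage Choice.** The lower bound in Lemma 2 comes from a single softmax, and $L^*$ can exceed it. Take $\beta=0$ and $\alpha_{\mathtt H}=7\alpha_{\mathtt{NH}}$, so that $\delta D/2=\delta^2$. Use one menu, whose only click atom lies at $-\delta$ and has probability $1/2$. Let the organic atoms be a harmful one at $\delta$, with probability $1/4$, and a non-harmful one at $-\delta$. In this order, the three aligned atoms have $S=-\frac12,2,0$ and reweighted probabilities $\frac4{14},\frac7{14},\frac3{14}$. Hence $L^*\ge\frac87\delta^2$.

### 4.3 Comparison with Condition (1)

**Size of the Improvement.** If $\alpha_{\mathtt H}\ge\alpha_{\mathtt{NH}}$, then $D\le\theta_{\mathtt H}(2\delta+\rho)$, and Lemma 2 gives $L^*\le L_0/(5nd)$.

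For a numerical comparison, take $\rho=1$ and the experimental parameters of [1]: $n=100$, $d=12$, $\alpha_{\mathtt H}=0.25$, $\alpha_{\mathtt{NH}}=0.5$ and $\beta=0.15$. Condition (1) requires $\delta<0.00044$. By Corollary 1, the exact critical radius lies between $1.07$ and $1.15$.

**Two Corrections.** First, the theorem of [1] needs an assumption such as $\alpha_{\mathtt H}\ge\alpha_{\mathtt{NH}}$, which its proof uses implicitly. Let $u_0=0$, $\Omega=\{-\delta,0,\delta\}$ and $H=\{0\}$, and always recommend $\{\pm\delta\}$. As $c\to0$, the map $F$ tends to $\theta_{\mathtt{NH}}\delta\tanh(\delta u)$. If $\theta_{\mathtt{NH}}\delta^2>1$, there are at least three stationary profiles for small $c$, although (1) holds for small $\alpha_{\mathtt H}$.

Second, it is remarked in [1] that rescaling the profiles makes (1) hold without loss of generality. Rescaling preserves the initial scores, but it changes the dynamics. In the same example, shrinking the items sufficiently leaves only one stationary profile. A norm condition is therefore a real restriction.

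## 5 Globally Optimal Recommendations

We now work in the bounded cardinality setting. The rates, $\delta$, $\rho$ and $\lambda$ are constants. The input $I$ lists an admissible instance, including $k$ and the candidate sets with their probabilities. A policy $\pi$ is *$\varepsilon$-optimal* if $f(\pi)\ge\max_{\pi'}f(\pi')-\varepsilon$.

**Theorem 2.** *If $L^*<1$, then for every $\varepsilon\in(0,1)$ an $\varepsilon$-optimal policy can be computed in time $n^{O(1/\varepsilon)}\,\mathrm{poly}(|I|,1/\varepsilon)$. It is a mixture of $O(1/\varepsilon)$ deterministic policies.*

The proof is in Appendix D. The algorithm guesses the optimal stationary profile and its Lagrange multiplier, and then maximizes a concave lower bound on $f$. That bound is accurate to second order, so guesses of accuracy $\sqrt\varepsilon$ suffice. Neither $d$ nor $k$ enters the exponent.

**Theorem 3.** *Assume the Exponential Time Hypothesis (ETH), and let $L^*<1$ and $\alpha_{\mathtt{NH}}>0$. There is no $\zeta\in(0,1)$ and computable $\varphi$ for which an $\varepsilon$-optimal policy can be found in time $\varphi(1/\varepsilon)\,|I|^{O((1/\varepsilon)^{1-\zeta})}$. This holds even if $k=1$, $u_0=0$ and $H=\emptyset$.*

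The proof is in Appendix E.

## 6 Conclusions

One constant, independent of the catalog size and the dimension, governs contraction, uniqueness and convergence in the model of [1]. Below its threshold, the optimal tradeoff between clicks and harm can be approximated to any fixed accuracy in polynomial time.

The threshold is exact over the class of admissible instances, and a particular catalog may remain stable beyond it. Our results concern the mean dynamics (2). It remains open to extend them to sampled trajectories, and to extend Theorem 2 to independent sampling policies.

## Appendix A. Proof of Lemma 2

Two atoms with the same label have values $z_v$ at most $2\theta_v\delta$ apart. For different labels, the bound is $(\theta_{\mathtt H}+\theta_{\mathtt{NH}})\delta+|\theta_{\mathtt H}-\theta_{\mathtt{NH}}|\rho$. Hence $D$ is the largest possible difference $z_v-z_{v'}$, and it is attained with $x_v=\delta$, $x_{v'}=-\delta$ and $r=\pm\rho$.

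**Lower Bound.** Make two such atoms organic and aligned, with equal reweighted probabilities, and use one menu with $o_E=1$. Then $V=D/2$.

**Upper Bound.** Consider any configuration, and note that $\mathbb E[S\mid E]=0$. Put $o=\mathbb E[o_E]$, $g=1-o$ and $\xi=-\mathbb E[o_E\eta_E]/o$, with $\xi=0$ if $o=0$. The conditional mean of $S$ given the atom is

$$S_v=y_v-\eta_E\ \ \text{(click atoms)},\qquad S_v=y_v-\mu+\xi\ \ \text{(organic atoms)}, \tag{4}$$

and $V=\widetilde{\mathrm{Cov}}(z_v,S_v)$. We have $\widetilde{\mathrm{Var}}(z_v)\le D^2/4$. By Cauchy–Schwarz, it suffices to prove

$$\widetilde{\mathrm{Var}}(S_v)\le(1+\tau)^2,\qquad\text{where }\tau=\frac{\sqrt\gamma-1}{\sqrt\gamma+1}.$$

For each menu,

$$\sum_v b_{v|E}S_v^2+o_E\eta_E^2=\sum_v b_{v|E}\,y_v^2-\eta_E^2\le1-o_E.$$

Averaging and applying Jensen's inequality gives $\mathbb E[\mathbf 1_{\mathtt{CLK}}S_v^2]\le g-o\xi^2$. If $o\in\{0,1\}$, this bound or (4) gives $\widetilde{\mathrm{Var}}(S_v)\le1$. So assume $0<o<1$.

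Since $|\eta_E|\le1-o_E$, concavity gives $|\xi|\le g$. Put $\chi=\xi/g\in[-1,1]$. Given $\mathtt{CLK}$, the variable $S_v$ has mean $-o\chi$ and variance at most $1-og\chi^2-o^2\chi^2=1-o\chi^2$. Reweighting does not change this conditional law, because all click atoms share a label.

Reweighting any law by factors whose ratios are at most $\gamma$ changes the probability of an event by at most

$$\max_{p\in[0,1]}\Big(\frac{\gamma p}{1+(\gamma-1)p}-p\Big)=\tau.$$

Therefore $|\tilde o-o|\le\tau$. Likewise, given $\mathtt{ORG}$, the reweighted mean of $S_v$ is within $2\tau$ of $g\chi$. Its reweighted variance is at most $1$ by (4). The law of total variance now gives

$$\begin{aligned}\widetilde{\mathrm{Var}}(S_v)&\le1-\tilde g\,o\chi^2+\tilde g\tilde o\,(|\chi|+2\tau)^2\\&=1+\tilde g(\tilde o-o)\chi^2+4\tilde g\tilde o\,\tau(|\chi|+\tau)\ \le\ 1+\tau+\tau(1+\tau).\qquad∎\end{aligned}$$

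## Appendix B. Proof of Lemma 3

We keep the notation (4). Put $\bar z=\tilde{\mathbb E}[z_v]$, $\sigma=\tilde{\mathbb E}[S]$ and

$$T_v=a_v(z_v-\bar z),\quad T_{\mathtt{ORG}}=\sum_vq_vT_v,\quad m_E=\mathbb E[T_v\mid E],\quad M=\sum_vq_vy_v(T_v-T_{\mathtt{ORG}}).$$

The number $\bar z$ is characterized by $\mathbb E[m_E]=0$. Expanding $S$ gives

$$AV=\mathbb E[T_vS],\qquad \mathbb E[T_vS\mid E]=o_EM+\sum_vb_{v|E}\,y_v(T_v-m_E). \tag{5}$$

**Reduction.** Vary $q$ while keeping $T_{\mathtt{ORG}}$ fixed. This preserves $\bar z$ and every $m_E$, so by (5) the value is a ratio of affine functions of $q$. It is therefore maximized at a vertex of a simplex cut by one hyperplane, and such a vertex has at most two non-zero coordinates. The same argument applies to the outcome probabilities of each menu, with $m_E$ fixed. It also applies to the distribution of menus, subject to $\mathbb E[m_E]=0$.

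Hence every configuration is dominated by a reduced one. By compactness, the largest value $V^*$ of any configuration is attained at a reduced configuration.

Both $V^*$ and $L^*$ are maxima of continuous functions over fixed compact sets, so they are continuous in the rates. The restriction $a_v\le1$ plays no role here, and we may therefore assume $\alpha_{\mathtt H},\alpha_{\mathtt{NH}}>0$. Suppose for a contradiction that $\delta V^*>L^*$. By Lemma 2,

$$V^*>D/2. \tag{6}$$

**Choice of a Maximizer.** Take a reduced maximizer. Since $V$ is affine in $r$ and in each $x_v$, we may take $r=\pm\rho$ and $x_v=\pm\delta$. Discard everything of probability zero. If two organic atoms, or two atoms of one menu, share their label and position, merge them and give the result their probability-weighted mean slope. By (5), this preserves $V$.

Define the *excess* of an atom as $T_v-T_{\mathtt{ORG}}$ if it is organic, and as $T_v-m_E$ if it belongs to menu $E$. By (5) and maximality, $y_v$ is the sign of the excess whenever the excess is non-zero. In particular, $M\ge0$.

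The coefficient of $x_v$ in $V$ is a positive multiple of $S_v-\sigma$. Maximality thus also gives

$$x_v(S_v-\sigma)\ge0. \tag{7}$$

If no atom has position and excess of strictly opposite signs, then resetting $y_v=x_v/\delta$ produces an aligned maximizer, contradicting $\delta V^*>L^*$. Negating $r$ and all positions and slopes preserves $V$. We may therefore assume that *some atom has position $\delta$ and negative excess*.

**First-Order Conditions.** Freeze $\bar z$, $\sigma$ and the numbers $T_v$, and consider

$$\Lambda=\mathbb E[T_v(S-\sigma)-V^*a_v]$$

as a function of the probabilities. If primes denote perturbed quantities, then

$$\Lambda=A'\big[V'-V^*+(\bar z'-\bar z)(\sigma'-\sigma)\big].$$

All probabilities are positive, so $\Lambda$ and its first derivatives vanish at the maximizer. Write $\Lambda=\mathbb E[\Lambda_E]$, where $\Lambda_E$ is the conditional expectation given the menu. Varying the distribution of menus shows that $\Lambda_E=0$ for each menu.

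Consider a menu with two outcomes. Suppose one is a click atom $j$, and the other has probability $h\in(0,1)$ and $T$-value $T_j+G$ with $G>0$. Write $a_{\mathtt{ORG}}=\sum_vq_va_v$. If the other outcome is the organic branch, then $S_j=-h$ and

$$\Lambda_E=h(1-h)G+hM-\sigma(T_j+hG)-V^*\big(a_{\mathtt{NH}}+h(a_{\mathtt{ORG}}-a_{\mathtt{NH}})\big). \tag{8}$$

If it is a click atom, then $S_j=-2h$ and

$$\Lambda_E=2h(1-h)G-\sigma(T_j+hG)-V^*a_{\mathtt{NH}}. \tag{9}$$

In both cases the quadratic has a double root at the actual value of $h$. Comparing constant terms, and using $hG=m_E-T_j$, gives

$$V^*a_{\mathtt{NH}}=-(\sigma-S_j)T_j-S_jm_E. \tag{10}$$

If $j$ is the only outcome of its menu, then $S_j=0$, and (10) follows directly from $\Lambda_E=0$.

Finally, $\mathbb E[S]=0$ implies

$$A\sigma=(a_{\mathtt H}-a_{\mathtt{NH}})\,\mathbb E[\mathbf 1_{\mathtt H}S]. \tag{11}$$

**Case 1: a click atom $j$ has position $\delta$ and negative excess.** No non-harmful atom has a $T$-value above $T_j$. So the other outcome in the menu of $j$ is the organic branch, $T_{\mathtt{ORG}}>T_j$, and (8) applies. By (7), $\sigma\le-h<0$.

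All non-harmful atoms have $T_v<T_{\mathtt{ORG}}$. Thus every click atom that shares a menu with the organic branch has slope $-1$, which gives $\xi\ge0$. Every non-harmful organic atom also has slope $-1$. As $\sum_vq_v(y_v-\mu)=0$, the harmful atoms contribute a non-negative amount to this sum. By (4), these two facts give $\mathbb E[\mathbf 1_{\mathtt H}S]\ge0$.

Equation (11) now forces $a_{\mathtt H}<a_{\mathtt{NH}}$. The derivative of (8) is therefore

$$(1-2h-\sigma)G+M+V^*(a_{\mathtt{NH}}-a_{\mathtt{ORG}})\ge(1-h)G>0,$$

a contradiction.

**Case 2: an organic atom has position $\delta$ and negative excess.** Call it atom 2. Call the other organic atom 1, and let $q=q_1\in(0,1)$. Then $T_1>T_{\mathtt{ORG}}>T_2$, so $y_1=1$, $y_2=-1$, and the two labels differ. By (4) and (7),

$$S_2=\xi-2q\ge\sigma,\qquad S_1=S_2+2>\sigma,\qquad x_1=\delta.$$

Hence $z_{\max}=\max(z_1,z_2)$ is the largest $z$-value of any atom. Also $\xi<1$, since $|\eta_E|\le1-o_E$.

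Here $M=2q(1-q)(T_1-T_2)$ and $\partial m_E/\partial q=o_E(T_1-T_2)$. Using (5), the condition $\partial\Lambda/\partial q=0$ becomes

$$V^*(a_1-a_2)=(2-2q+S_2-\sigma)(T_1-T_2). \tag{12}$$

In particular, $a_1>a_2$. Let $i$ be the unique harmful atom. Then (11) reads $\sigma=(1-a_{\mathtt{NH}}/A)S_i$, so $S_i-\sigma$ has the sign of $S_i$. There are two possibilities.

- If $i=1$, then $A>a_{\mathtt{NH}}$ and $S_1>0$, so $\sigma>0$. Also $\theta_{\mathtt H}\ge\theta_{\mathtt{NH}}$. The coefficient of $r$ in $V$ is a positive multiple of $(\theta_{\mathtt{NH}}-\theta_{\mathtt H})(S_1-\sigma)$, so maximality gives $(\theta_{\mathtt H}-\theta_{\mathtt{NH}})r\le0$. Hence $z_1-z_2=(\theta_{\mathtt H}-\theta_{\mathtt{NH}})(\delta-r)\ge0$.
- If $i=2$, then $A<a_{\mathtt{NH}}$ and $S_2\ge0$, so $\sigma\le0$.

In both cases,

$$\omega\equiv1+\max(\sigma,0)\le1+S_2<2-2q.$$

We claim that every atom satisfies $\sigma-S_v\le\omega$. For organic atoms, $\sigma-S_v\le0$. The only click atom of a menu has $S_v=o_Ey_v\ge-1$. In a menu with two click atoms, differentiating (9) gives $2h=1-\sigma/2$, so both atoms satisfy $\sigma-S_v\le1+\sigma/2$. This proves the claim, and it follows that

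$$V^*=\tilde{\mathbb E}[(z_{\max}-z_v)(\sigma-S_v)]\le\omega\,(z_{\max}-\bar z). \tag{13}$$

Suppose first that $z_1\ge z_2$. Then $T_1-T_2\ge(a_1-a_2)(z_1-\bar z)$, and (12) gives $V^*\ge(2-2q)(z_{\max}-\bar z)$. Since $V^*>0$ and $\omega<2-2q$, this contradicts (13).

Suppose instead that $z_2>z_1$. Then $i=2$, so $\omega=1$, and $T_{\mathtt{ORG}}>T_2\ge0$. Choose a menu with $m_E\le0$. Its outcome of least $T$-value must be a click atom $j$, with $T_j\le0$ and $S_j\le0$. Equation (10) gives $V^*a_{\mathtt{NH}}\le-T_j$, that is, $V^*\le\bar z-z_j$. Adding (13) yields $2V^*\le z_{\max}-z_j\le D$, which contradicts (6). ∎

## Appendix C. Proof of Thm. 1

Lemmas 1 and 3 bound the operator norm of $\nabla_uF$ by $L^*$. Hence $F(\pi,\cdot)$ is $L^*$-Lipschitz.

**Optimality and Part (b).** Fix $L<L^*$. By perturbing a maximizer of (3), we obtain an aligned configuration with $\delta V>L$ and with $o_E>0$ for every menu. Let $\bar z=\tilde{\mathbb E}[z_v]$.

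For an integer $N$, build an instance with $d=1$, $u_0=r$ and $c=N$. Replace each atom by items that have its label and lie at $x_v$. The number of such items is

$$\big\lceil Ne^{-x_v\bar z}\,b_{v|E}/o_E\big\rceil\ \text{ for a click atom},\qquad \big\lceil N^2e^{-x_v\bar z}q_v\big\rceil\ \text{ for an organic atom}.$$

Take $C=\Omega\setminus H$ and $k=n$. The policy draws a menu and recommends all the items that replace its click atoms.

As $N\to\infty$, the odds of click atom $v$ against the organic branch at profile $u$ tend to $e^{x_v(u-\bar z)}b_{v|E}/o_E$. The organic law concentrates on the organic atoms, with weights proportional to $q_ve^{x_v(u-\bar z)}$. Thus $F$ converges pointwise to a smooth map $F_\infty$ with $F_\infty(\bar z)=\bar z$. The computation in Lemma 1 gives $F_\infty'(\bar z)=\delta V>L$.

For a small $h>0$ and then a large $N$, we therefore have

$$F(\bar z-h)<\bar z-Lh,\qquad F(\bar z+h)>\bar z+Lh.$$

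These strict inequalities persist when the items are moved slightly inwards to make them distinct. Hence $F$ is not $L$-Lipschitz.

If $L^*>1$, take $L=1$. Then $F(u)-u$ is negative at $\bar z-h$ and positive at $\bar z+h$. Since $F$ is bounded, $F(u)-u$ is also positive near $-\infty$ and negative near $+\infty$. It has at least three zeros.

**Part (a).** The map $F$ takes values in $\mathrm{conv}\{\hat v:v\in\Omega\}$, so Brouwer's theorem gives a fixed point $\bar u$.

We claim that $\|F(u)-\bar u\|<\|u-\bar u\|$ for $u\ne\bar u$, even if $L^*=1$. Otherwise, let $e$ and $e'$ be the unit directions of $u-\bar u$ and $F(u)-\bar u$. The function $x\mapsto e'^\top F(\bar u+xe)$ then has derivative exactly $1$ on an interval. It is real analytic, so it has derivative $1$ everywhere, which contradicts boundedness. The claim follows, and so does uniqueness.

By (2), $u(t+1)=(1-A)u(t)+AF(u(t))$ with $A\in[a_{\min},1]$. The triangle inequality gives the stated bound, which proves convergence when $L^*<1$.

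When $L^*=1$, the claim shows that the update strictly reduces the distance to $\bar u$ from every other point. The distances along a trajectory decrease to a limit. By continuity, any accumulation point and its update both lie at that limiting distance, so the limit is zero. ∎

## Appendix D. Proof of Thm. 2

Implicit constants depend only on the rates, $\delta$, $\rho$ and $\lambda$. Let $Z=\mathrm{conv}\{\hat v:v\in\Omega\}$, $Q=\mathrm{conv}(\Omega\cup-\Omega)$ and $\nu=a_{\min}(1-L^*)$. For every policy we have $\bar u\in Z$, and Theorem 1 gives

$$\|u-\bar u\|\le\|\Delta(\pi,u)\|/\nu. \tag{14}$$

**The Multiplier.** For $w\in\mathbb R^d$, define

$$\mathcal L(\pi,u,w)=\mathbb E[R],\qquad R=\mathbf 1_{\mathtt{CLK}}-\lambda\mathbf 1_{v\in H}+a_vw^\top(\hat v-u).$$

Then $\mathcal L(\pi,\bar u,w)=f(\pi)$ for every $w$. Let $P$ be the probability of the realized outcome given $E$, so that $P=b_{v|E}$ or $P=o_Eq_v$. We have

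$$\nabla_u\log P=v-\sum_{v'\in E}b_{v'|E}\,v'-\mathbf 1_{\mathtt{ORG}}\sum_{v'}q_{v'}v'\in3Q,\qquad \nabla_u\mathcal L=\mathbb E[R\,\nabla_u\log P]-Aw. \tag{15}$$

The Hessian of $\log P$ is minus a sum of at most two covariance matrices, so its norm is at most $2\delta^2$. Hence, for $u\in Z$ and $\|w\|=O(1)$, the first and second derivatives of $\mathcal L$ and $\Delta$ in $(u,w)$ have operator norm $O(1)$, uniformly in $\pi$.

At $\bar u$, the matrix $\nabla_u\Delta=A(\nabla_uF-\mathrm{Id})$ has an inverse of norm at most $1/\nu$. So there is a vector $\bar w=\bar w(\pi)$ of norm $O(1)$ with $\nabla_u\mathcal L(\pi,\bar u,\bar w)=0$. At this point $R=O(1)$, and (15) shows that $\bar w\in W\equiv K_0Q$ for a constant $K_0$.

**A Concave Lower Bound.** For $(u,w)\in Z\times W$, Taylor's theorem and (14) give a constant $K_1$ such that

$$|f(\pi)-\mathcal L|\le\|\nabla_u\mathcal L\|\,\|u-\bar u\|+O(\|u-\bar u\|^2)\le K_1\big(\|\Delta\|^2+\|\nabla_u\mathcal L\|^2\big).$$

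Put $\Phi=\mathcal L-K_1(\|\Delta\|^2+\|\nabla_u\mathcal L\|^2)$. Both $\Delta$ and $\nabla_u\mathcal L$ vanish at $(\bar u,\bar w)$, so

$$f(\pi)-O\big(\|u-\bar u\|^2+\|w-\bar w\|^2\big)\le\Phi(\pi,u,w)\le f(\pi). \tag{16}$$

Since $\mathcal L$, $\Delta$ and $\nabla_u\mathcal L$ are linear in $\pi$, the function $\Phi$ is concave in $\pi$.

**Enumeration.** A convex combination of vectors of norm at most $B$ lies within $B/\sqrt N$ of an average of $N$ of them. Indeed, the average of $N$ independent samples has mean squared error at most $B^2/N$; this is Maurey's argument.

Take $N=\lceil1/\varepsilon\rceil$. Enumerate the at most $(2n^2)^N$ pairs $(u,w)$ of such averages of the generators of $Z$ and $W$. For each pair, maximize $\Phi$ over $\pi$ to accuracy $O(\varepsilon)$, and return the policy with the largest value found. By the left inequality in (16), applied to an optimal policy, that value is at least $\max f-O(\varepsilon)$. By the right inequality, the returned policy is $O(\varepsilon)$-optimal.

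**Maximizing $\Phi$.** Let $\psi(E)$ be the triple $(\mathcal L,\Delta,\nabla_u\mathcal L)$ for the fixed recommendation $E$. It has norm $O(1)$, and $\Phi$ is a concave quadratic function of $\mathbb E[\psi(E)]$.

Run the Frank–Wolfe method with steps $h_i=2/(i+2)$, solving each linear subproblem to accuracy $O(\varepsilon)$. Concavity shows that the optimality gaps satisfy

$$G_{i+1}\le(1-h_i)G_i+O(h_i\varepsilon+h_i^2).$$

By induction, $G_i=O(\varepsilon+1/i)$. So $O(1/\varepsilon)$ steps suffice, and each adds one deterministic policy to the mixture.

The linear subproblem separates over candidate sets. For each $C$, we must maximize a linear functional of $\psi(E)$, of norm $O(1)$, over $E\subseteq C$ with $|E|\le k$. By (15) and $o_E=1-\sum_vb_{v|E}$, this functional has the form

$$\text{const}+B_1(E)+B_2(E)B_3(E),\qquad B_j(E)=\frac{\sum_{v\in E}s_v\phi_{j,v}}{c+s_E},$$

with explicit coefficients $\phi_{j,v}=O(1)$.

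For $u\in Z$, all scores are $\Theta(1)$. Round each $s_v$ and each $s_v\phi_{j,v}$ to a multiple of $\varepsilon/n$. Scan the items of $C$, keeping one subset for each attainable combination of cardinality and four rounded sums. There are $\mathrm{poly}(n/\varepsilon)$ combinations, and subsets with the same combination have values within $O(\varepsilon)$ of each other. The best retained subset of size at most $k$ therefore solves the subproblem.

Every step tolerates additive error $O(\varepsilon)$, so it is enough to evaluate the scores to inverse-polynomial precision. Rescaling $\varepsilon$ by a constant completes the proof. ∎

## Appendix E. Proof of Thm. 3

A 2-CSP has variables over an alphabet $\Sigma$, and constraints that each involve two distinct variables. We use the following result [13, Thm. 1.2].

> Under ETH, there is a constant $\kappa>0$ such that, for every computable $\varphi$, the following task requires time $\varphi(\ell)\,|\Sigma|^{\ell^{1-o(1)}}$: given a satisfiable 2-CSP with $\ell$ variables and $m=O(\ell)$ constraints, find an assignment that violates at most $\kappa m$ constraints.

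**Construction.** We may assume that $m$ exceeds a large constant. Let variable $i$ occur in $d_i\ge1$ constraints. For each $i$ and $x\in\Sigma$, take a vector $e_{i,x}$ with $d_i$ entries equal to $1/d_i$ and all others zero, using disjoint supports. Fix a rational $\delta_0\in(0,\delta/2]$.

Each constraint, say on $(i,j)$, gives a candidate set of probability $1/m$. Its items are the vectors $\delta_0(e_{i,x}+e_{j,y})$ for the pairs $(x,y)$ that satisfy it. If this creates $n_0$ items, add $n_0m^2$ distinct items of norm at most $\delta_0/m^2$ that belong to no candidate set. Set $c=k=1$, $u_0=0$ and $H=\emptyset$, and write $\theta=\theta_{\mathtt{NH}}$. The instance is admissible and has size $\mathrm{poly}(m,|\Sigma|)$.

**The Objective.** Let $\pi_v$ be the probability that $v$ is recommended, and put $X=\sum_v\pi_vv$. Candidate items have non-negative entries, and each satisfies $v^\top X\le2\delta_0^2/m$.

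Since $\|\bar u\|\le\delta$, all scores are $\Theta(1)$, and the mean organic item has norm $O(m^{-2})$. With $g_v=1/(1+e^{-v^\top\bar u})$, stationarity gives

$$\bar u=\theta\sum_v\pi_vg_vv+O(m^{-2}).$$

For candidate items, this first yields $v^\top\bar u=O(1/m)$, and hence $g_v=\frac12+O(1/m)$. Substituting back gives $v^\top\bar u=\frac\theta2v^\top X+O(m^{-2})$. Therefore

$$f(\pi)=\sum_v\pi_vg_v=\frac12\sum_v\pi_v+\frac\theta8\|X\|^2+O(m^{-2}). \tag{17}$$

**Decoding.** Suppose that one item is chosen for each constraint, and that $N_{i,x}$ of these items give value $x$ to variable $i$. Assign each variable its most frequent value, and let $m'$ be the number of violated constraints. The item of each violated constraint disagrees with this assignment on at least one variable. Hence

$$\|X\|^2=\frac{\delta_0^2}{m^2}\sum_{i,x}\frac{N_{i,x}^2}{d_i}\le\frac{\delta_0^2}{m^2}\sum_i\max_xN_{i,x}\le\frac{\delta_0^2}{m^2}(2m-m'). \tag{18}$$

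A satisfying assignment gives a policy with $\sum_v\pi_v=1$ and $\|X\|^2=2\delta_0^2/m$. Take $\varepsilon=\kappa\theta\delta_0^2/(16m)$. By (17), every $\varepsilon$-optimal policy has $\|X\|^2\ge(2-\kappa)\delta_0^2/m$.

Make such a policy deterministic one constraint at a time. By convexity, this can be done without decreasing $\|X\|^2$. Since all entries are non-negative, we never need the empty recommendation. By (18), the resulting assignment violates at most $\kappa m$ constraints.

As $1/\varepsilon=\Theta(m)=O(\ell)$, an algorithm as in Theorem 3 would solve the task above in time $\varphi'(\ell)\,|\Sigma|^{O(\ell^{1-\zeta})}$ for some computable $\varphi'$. This contradicts ETH. ∎
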